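# Phase Retrieval with Unknown Background Information: the Exact Threshold for Almost All Real 1-D Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Wang proved that a real signal of length $n$ is determined by one Fourier power spectrum, without oversampling, when it is placed beside a known Gaussian background of length $k\ge 3n-2$. We suppose instead that the background is unknown and that $J$ samples are recorded against it in turn. For $n\ge2$ and no oversampling we find the exact threshold. If $J(\lfloor (n+k)/2\rfloor+1)>Jn+k$, almost every choice of samples and background is determined up to a common sign and reflection. Otherwise almost every choice is ambiguous. Thus two generic samples never suffice, and three suffice whenever $k\ge 3n-2$. For generic complex signals we locate the threshold within one pixel. For generic real pictures of suitable aspect ratio, a background extending mainly in one direction asymptotically attains the optimal number $J/(J-2)$ of background pixels per sample pixel.

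**Keywords:** phase retrieval, uniqueness, unknown background information, lower bound

## 1 Introduction

A diffraction experiment records the modulus of a Fourier transform and loses its phase. Writing $\hat x(\omega)=\sum_i x_i\omega^i$, the discrete inverse problem is

$$\text{Find } x\quad\text{s.t.}\quad |\hat x(\omega)|^2=I(\omega)\ \text{ for all }\omega^m=1. \tag{1}$$

A global phase and a conjugate reflection leave the data unchanged. In one dimension there are usually many other solutions [3], so additional information is needed.

One source of such information is a background. Yuan and Wang [1] append a known Gaussian vector $y\in\mathbb R^k$ to $x\in\mathbb R^n$. Without oversampling, that is for $m=n+k$, they prove almost sure uniqueness when $k\ge3n-2$. Yuan, Yang, Leng and Wang [2] extend this to higher dimensions, using about five known background pixels per sample pixel in 2-D. Known references are also studied in [4, 5]. The effect of errors in the background is tested in [1] and bounded in [2], but the background still has to be supplied.

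Unknown references occur in other measurement schemes. The results of [3, 6] use oversampled spectra of the signal, of the reference and of their interference, and [7] obtains similar data from well separated objects. The closest experiment is in situ coherent diffractive imaging [8], where a series of diffraction patterns shares a static region. We know of no earlier theorem that says how large an unknown static region must be.

In this paper we determine the cost of dropping all knowledge of the background from the model of [1]. We record $J$ samples against the same background, with $m=n+k$. The main results are as follows.

- For real signals with $n\ge2$, the solution is almost always unique up to sign and reflection if there are more distinct intensities than unknowns. Otherwise it is almost never unique. For $J\ge 3$ the threshold is $k=Jn/(J-2)+O(1)$.
- For almost all complex signals and $J\ge3$, the threshold is determined within one pixel.
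- For almost all real $n_1\times n_2$ pictures with $J\ge3$ and $2\le n_2\le(J-1)\lfloor n_1/2\rfloor$, the smallest sufficient rectangular field has $\frac{J}{J-2}n_1n_2+O(n_1+n_2)$ background pixels.

In particular, a background of the length required in [1] can be recovered from three generic unknown samples. The guarantees in [1, 2] use one spectrum and cover every sample, whereas ours use several spectra and exclude a set of measure zero. Some exclusion is unavoidable, because identical samples supply only one spectrum.

Section 2 proves the threshold for real signals. Section 3 treats complex signals and pictures, and Section 4 concludes.

## 2 Phase retrieval with unknown background information

Samples $x_1,\dots,x_J\in\mathbb R^n$ are placed one after another in a window of a plate $y\in\mathbb R^k$. Put $m=n+k$ and $z_j=(x_j;y)$. The problem is

$$\text{Find } x_1,\dots,x_J,\ y\quad\text{s.t.}\quad |\hat z_j(\omega)|^2=I_j(\omega),\qquad \omega^m=1,\quad j=1,\dots,J. \tag{2}$$

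Write $z=(z_1,\dots,z_J)$, and let $z^*$ be obtained by reversing each $x_j$ and reversing $y$. The tuples $\pm z,\pm z^*$ have the same data. We call them the trivial solutions.

**Theorem 2.1.** *Let $n\ge2$, $k\ge1$ and $J\ge1$, and consider the condition*

$$(J-2)k>\begin{cases}J(n-2),& m\text{ even},\\ J(n-1),& m\text{ odd}.\end{cases} \tag{3}$$

*(i) If (3) holds, then (2) has only trivial solutions for all $z$ outside a proper algebraic subset of $\mathbb R^{Jn+k}$.*

*(ii) If (3) fails, then (2) has a nontrivial real solution for almost every $z$.*

In particular, the conclusions hold with probability 1 for independent Gaussian entries. A real spectrum has $M=\lfloor m/2\rfloor+1$ entries up to symmetry. Put

$$c=M-n=\lfloor (k-n)/2\rfloor+1.$$

Then (3) is equivalent to $JM>Jn+k$, and to $Jc>k$. Since $2c\le k$, it forces $J\ge3$ and $k\ge n$.

We begin with the lower bound. Its borderline case adapts the degree argument of Gortler, Healy and Thurston [10].

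*Proof of (ii).* Let $r=Jn+k$, so that $JM\le r$. Let $F:\mathbb R^r\to\mathbb R^{JM}$ be the intensity map. Its Jacobian attains its maximal rank on an open set of full measure. If that rank is less than $r$, the constant rank theorem gives infinitely many solutions at each point of this set.

Otherwise $JM=r$, so $Jc=k$ and $J\ge2$. The subspaces $\{z^*=z\}$ and $\{z^*=-z\}$ then have codimension at least $J\lfloor n/2\rfloor\ge2$. By Parseval's identity $F$ is proper. The image of these two subspaces is therefore a closed semialgebraic set of codimension at least 2, and its complement $\Omega$ is connected.

The four trivial symmetries form a group $\Gamma$ acting freely on $F^{-1}(\Omega)$. Hence $F^{-1}(\Omega)/\Gamma\to\Omega$ is a proper smooth map between manifolds of equal dimension. The number of preimages of a regular value has constant parity. This parity is even, because negative intensities have no preimage.

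Off a null set $F$ is a local diffeomorphism. By Sard's theorem, $F(z)$ is thus a regular value in $\Omega$ for almost every $z$. Such a value comes from at least two $\Gamma$-orbits. ∎

For (i), we examine (2) near one special background at which it reduces to polynomial algebra. We first introduce some notation.

We allow complex entries, and *generic* means outside a proper algebraic subset. Let $P_l$ be the space of polynomials of degree less than $l$. Identify $\mathbb C^m$ with $R=\mathbb C[t]/(t^m-1)$, and write $\tilde f(t)=f(1/t)$ and $f^*=t^{n-1}\tilde f$. The tuples with a common background form the space

$$\mathcal Z=\{z\in R^J:\ z_j-z_l\in P_n\text{ for all }j,l\},$$

which is invariant under $*$. For real $z$, the data in (2) are equivalent to $\Phi(z)=(z_jz_j^*)_j$.

Let $[f]$ be the coefficient of $t^{n-1}$ in $f\in R$. For $\epsilon\in\{0,1\}$, comparing monomials gives

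$$[fh]=0\ \text{ for all }h\in t^nP_{k-\epsilon}\quad\Longleftrightarrow\quad f\in P_{n+\epsilon}. \tag{4}$$

In particular, if $w\in\mathcal Z$ and $h\in t^nP_k$, then $[w_jh]$ does not depend on $j$.

**Definition 2.1.** A tuple $\lambda\in R^J$ *balances* $z\in\mathcal Z$ if $\sum_j[\lambda_jz_jw_j]=0$ for all $w\in\mathcal Z$. Since $\mathcal Z$ is spanned by $P_n^J$ and the constant tuples, this means

$$[\lambda_jz_jh]=0\ \text{ for all }j\text{ and }h\in P_n,\qquad \sum_j\lambda_jz_j=0. \tag{5}$$

Call $\lambda$ *even* if $\tilde\lambda_j=\lambda_j$ for all $j$. In that case $[\lambda_j(z_jw_j^*+w_jz_j^*)]=2[\lambda_jz_jw_j^*]$. So an even $\lambda$ balances $z$ exactly when it annihilates the image of $D\Phi(z)$.

Such tuples play the role of stresses in rigidity theory. The next lemma transfers them between solutions, as in Connelly's work [9].

**Lemma 2.1.** *Let $\Phi$ be a polynomial map between complex vector spaces. For generic $z$, the equality $\Phi(z')=\Phi(z)$ implies $\operatorname{im}D\Phi(z')=\operatorname{im}D\Phi(z)$.*

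*Proof.* By generic smoothness [11, Corollary III.10.7], $\Phi$ is a submersion over a dense open subset of the smooth locus of the closure of its image. Over that subset both spaces equal the tangent space at $\Phi(z)$. ∎

**Lemma 2.2.** *Let $g$ have degree $\epsilon\in\{0,1\}$. Let $\Sigma$ be a set of $J$-tuples of polynomials of degree at most $k-n-\epsilon$, such that the products $q_jh$ with $q\in\Sigma$, $1\le j\le J$ and $h\in P_n$ span $P_{k-\epsilon}$. Suppose that $t^ngq$ balances $w\in\mathcal Z$ for every $q\in\Sigma$. Then each $W_j=gw_j$ lies in $P_{n+\epsilon}$, and $\sum_jq_jW_j=0$ as polynomials for every $q\in\Sigma$.*

*Proof.* By (5), $[w_jt^ngq_jh]=0$ for $h\in P_n$. Since $t^ngq_jh\in t^nP_k$, we may replace $w_j$ by any $w_l$. The spanning assumption and (4) give $gw_l\in P_{n+\epsilon}$. The last equation of (5) gives $\sum_jq_jW_j=0$ in $R$, and this sum has degree less than $m$. ∎

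We also need some facts about polynomial matrices with two rows. Part (i) below is a case of the known generic structure of such matrices [12]. For $a\in P_\alpha^J$ and $b\in P_\beta^J$ define

$$\Psi_l:P_l^J\to P_{\alpha+l-1}\oplus P_{\beta+l-1},\qquad q\mapsto\Big(\sum_jq_ja_j,\ \sum_jq_jb_j\Big).$$

**Lemma 2.3.** *Let $J\ge3$, let $\alpha\ge\beta\ge1$, and let $c$ be any integer with $(J-2)c>\alpha+\beta-2$. For generic $(a,b)$ the following hold.*

*(i) $\Psi_c$ is onto and has a nonzero kernel.*

*(ii) For $l\ge\max(\alpha-1,1)$, the products $q_jh$ with $q\in\ker\Psi_c$ and $h\in P_l$ span $P_{l+c-1}$.*

*(iii) Suppose also that $c\ge2$ and $(J-2)(c-1)\ge\alpha+\beta-2$. If $W\in P_\alpha^J$ satisfies $\sum_jq_jW_j=0$ for all $q\in\ker\Psi_c$, then $W=\kappa a+fb$ with $\kappa\in\mathbb C$ and $f\in P_{\alpha-\beta+1}$.*

*Proof.* We first show that $\Psi_l$ is generically onto whenever $l\ge1$ and $Jl\ge(\alpha+l-1)+(\beta+l-1)$. One example suffices. Write

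$$\alpha+l-1=i_1l+e_1,\qquad \beta+l-1=i_2l+e_2,\qquad 0\le e_1,e_2<l.$$

With $i_1$ columns $(a_j,b_j)$ of the form $(t^d,0)$ we obtain all but the top $e_1$ monomials of the first summand. With $i_2$ columns $(0,t^d)$ we obtain all but the bottom $e_2$ monomials of the second. If $0<e_1+e_2\le l$, the single column $(t^{\alpha-1},1)$ supplies the missing monomials. If $e_1+e_2>l$, the two columns $(t^{\alpha-1},0)$ and $(0,1)$ do so. At most $J$ columns are used. Taking $l=c$ and counting dimensions proves (i).

By (i), the bundle map $\mathcal O^J\to\mathcal O(\alpha-1)\oplus\mathcal O(\beta-1)$ on $\mathbb P^1$ defined by $(a,b)$ is onto. By Grothendieck's splitting theorem its kernel is $\bigoplus_i\mathcal O(-d_i)$ with $d_i\ge0$. The $i$th summand is generated by a tuple $q^{(i)}\in P_{d_i+1}^J$. The dual sequence is

$$0\to\mathcal O(1-\alpha)\oplus\mathcal O(1-\beta)\to\mathcal O^J\to\bigoplus_i\mathcal O(d_i)\to0, \tag{6}$$

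where the last map pairs a tuple with the $q^{(i)}$. Recall that $H^1(\mathcal O(d))=0$ exactly when $d\ge-1$.

Since $\ker\Psi_c\ne0$, we may assume $d_1\le c-1$. Twisting (6) by $l-1$ and taking sections gives $\sum_jq^{(1)}_jP_l=P_{l+d_1}$ for the values of $l$ in (ii). As $P_{c-d_1}q^{(1)}\subset\ker\Psi_c$, this proves (ii).

In (iii), $\Psi_{c-1}$ is onto as well. Hence $H^1(\mathcal O(c-2-d_i))=0$ for all $i$, so every $q^{(i)}$ lies in $\ker\Psi_c$. Now twist (6) by $\alpha-1$ and take sections. ∎

For the rest of this section assume (3), with $c=M-n$. Let $\epsilon\in\{0,1\}$ be the parity of $m$, and put

$$g=(1+t)^\epsilon,\qquad \nu=n+\epsilon,\qquad \Pi=\{q\in P_{2c-1}:q=t^{2c-2}\tilde q\}.$$

Then $g$ is invertible in $R$, $k=\nu+2c-2$ and $2\nu-1\le m$. For $X\in P_\nu^J$ let

$$\Sigma(X)=\Big\{q\in\Pi^J:\ \sum_jq_jX_j=0\Big\}.$$

**Lemma 2.4.** *For generic $X\in P_\nu^J$ the following hold, with all equalities read as Laurent polynomials.*

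*(a) $\sum_j\Pi X_j=P_k$.*

*(b) The products $q_jh$ with $q\in\Sigma(X)$ and $h\in P_n$ span $P_{k-\epsilon}$.*

*(c) If $H\in P_\nu$ and $X_j\tilde H+H\tilde X_j=0$ for some $j$, then $H=0$.*

*(d) If $X'\in P_\nu^J$ satisfies $X_j'\tilde X_j'=X_j\tilde X_j$ for all $j$, and $\Sigma(X)\subset\Sigma(X')$, then $X'=\pm X$ or $X'=\pm t^{\nu-1}\tilde X$.*

*Proof.* Let $S_l$ be the polynomials of degree less than $l$ in $s=t+1/t$. Then $\Pi=t^{c-1}S_c$. Since $1$ and $t$ are independent over $\mathbb C[s]$, counting dimensions gives

$$P_{2h}=t^{h-1}S_h\oplus t^hS_h,\qquad P_{2h+1}=t^hS_{h+1}\oplus t^{h-1}S_h. \tag{7}$$

So $X$ is a matrix with two rows in the variable $s$, with $\alpha=\lceil\nu/2\rceil$ and $\beta=\lfloor\nu/2\rfloor$. The map $q\mapsto\sum_jq_jX_j$ becomes $\Psi_c$, and the hypothesis of Lemma 2.3 is $Jc>k$. Its part (i) gives (a). For (b), decompose $P_n$ by (7) and apply part (ii) with $l=\lceil n/2\rceil$ and $l=\lfloor n/2\rfloor$. Both are at least $\max(\alpha-1,1)$.

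A generic $X_j$ has $\nu-1$ distinct nonzero roots, none shared with $\tilde X_j$. The equation in (c) therefore forces $H=\kappa X_j$, and then $\kappa=0$.

For (d), the map $H\mapsto H\tilde H$ is a homogeneous map between spaces of dimension $\nu$ that vanishes only at 0. It is therefore finite, and generically a covering. Take a small product of balls around a generic $X$, on which $\dim\Sigma(X)$ is constant. There the solutions of $X_j'\tilde X_j'=X_j\tilde X_j$ are finitely many holomorphic branches $X'_j=\phi_j(X_j)$.

For each choice of branches, the condition $\Sigma(X)\subset\Sigma(X')$ defines an analytic subset. Suppose it holds identically. Fix $i\ne j$. Since $\Sigma(X)\neq0$, symmetry in the indices shows that for generic $X$ some $q\in\Sigma(X)$ has $q_i\ne0$. Replace $X_i$ by $X_i+\tau X_j$ and $q_j$ by $q_j-\tau q_i$, with $\tau$ small. This preserves $\sum_lq_lX_l=0$. Subtracting the two resulting equations for $X'$ gives

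$$q_i\big(\phi_i(X_i+\tau X_j)-\phi_i(X_i)-\tau\phi_j(X_j)\big)=0.$$

Hence $\phi_j(X_j)=D\phi_i(X_i)X_j$ for all $i\ne j$. Fixing $X_i$ shows that each $\phi_j$ is linear. The same identity then shows that all the $\phi_j$ equal one linear map $\phi$.

Now $\phi(H)\widetilde{\phi(H)}=H\tilde H$ is an identity in the coefficients of $H=\sum_i\xi_it^i$. Both $H$ and $\tilde H$ are irreducible in $\mathbb C[t,t^{-1}][\xi_0,\dots,\xi_{\nu-1}]$. So $\phi(H)$ is $\pm t^dH$ or $\pm t^d\tilde H$. Since $\phi$ preserves $P_\nu$, we have $d=0$ in the first case and $d=\nu-1$ in the second.

Every other choice of branches therefore satisfies the condition only on a proper analytic subset. The set where (d) fails is constructible and misses a nonempty Euclidean open set, so it lies in a proper algebraic subset. ∎

*Proof of Theorem 2.1(i).* Properties (a)–(d) are preserved when the $X_j$ are rescaled separately. Choose $X$ with these properties and $X_j(-1)=1$ for all $j$. Then $z^0=X/g$ lies in $\mathcal Z$. For $q\in\Pi^J$, the tuple $\lambda=t^ngq$ is even and

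$$\lambda_jz_j^0=t^nq_jX_j\in t^nP_k. \tag{8}$$

So $t^ngq$ balances $z^0$ whenever $q\in\Sigma(X)$.

*Step 1: $D\Phi(z^0)$ is injective.* Suppose $D\Phi(z^0)w=0$. Pairing with $t^ngq$ and using (8) gives $[w_l^*t^n\sum_jq_jX_j]=0$ for all $q\in\Pi^J$ and all $l$. By (a) and (4), $w_l^*\in P_n$, and so $w_l\in P_n$. Then $H=gw_l$ satisfies $X_l\tilde H+H\tilde X_l=0$ in $R$. Since $2\nu-1\le m$, this holds as Laurent polynomials, and (c) gives $w=0$. Thus $\Phi$ is injective near $z^0$, and the image of $D\Phi$ varies continuously there.

*Step 2: limits of competing solutions.* Let $\mathcal B$ be the set of $z\in\mathcal Z$ such that $\Phi(z')=\Phi(z)$ for some $z'\in\mathcal Z\setminus\{\pm z,\pm z^*\}$. This set is constructible. Suppose it lies in no proper algebraic subset. Then there are points $z^i\to z^0$ in $\mathcal B$ to which Lemma 2.1 applies. Let $w^i$ be a nontrivial solution for $z^i$.

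By Step 1, every even tuple balancing $z^0$ is a limit of even tuples balancing $z^i$. By Lemma 2.1 these also balance $w^i$. Let $w$ be a limit point of $w^i$ or of $w^i/\|w^i\|$. Then $t^ngq$ balances $w$ for every $q\in\Sigma(X)$. Lemma 2.2 and (b) give

$$w=X'/g,\qquad X'\in P_\nu^J,\qquad \Sigma(X)\subset\Sigma(X').$$

*Step 3: contradiction.* If $w^i$ is unbounded, we obtain such a $w$ with $\|w\|=1$ and $\Phi(w)=0$. Then $X_j'\tilde X_j'=0$ as Laurent polynomials for all $j$, so $w=0$, which is impossible.

We may therefore assume $w^i\to w$, with $\Phi(w)=\Phi(z^0)$. Then $X_j'\tilde X_j'=X_j\tilde X_j$, and (d) shows that $w$ is $\pm z^0$ or $\pm(z^0)^*$. After applying one trivial symmetry to all $w^i$, we have $w^i\to z^0$. But $w^i\ne z^i$ and $\Phi(w^i)=\Phi(z^i)$, contrary to Step 1.

Hence $\mathcal B$ lies in a proper algebraic subset of $\mathcal Z$. Its real points lie in a proper algebraic subset of $\mathbb R^{Jn+k}$. ∎

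*Remark.* For $J=3$, condition (3) reads $k\ge3n-4$ for even $m$ and $k\ge3n-1$ for odd $m$. The conditions in [1] for a known background are $k\ge3n-2$ and $k\ge3n-1$. Under the latter, three generic samples calibrate the plate, and the linear system of [1] then determines every further sample, generic or not. Knowing the single value $y_1$ removes the trivial solutions too, since $\pm y_1,\pm y_k$ are generically distinct.

## 3 Complex signals and 2-D pictures

For complex samples and a complex background, put $z^\dagger=\overline{z^*}$. The trivial solutions of (2) are now $\kappa z$ and $\kappa z^\dagger$ with $|\kappa|=1$.

**Theorem 3.1.** *Let $J\ge3$ and $n,k\ge1$. If*

$$(J-2)(k-n-1)\ge2n-1, \tag{9}$$

*then the complex problem has only trivial solutions for almost every $z$. If $(J-2)(k-n)<2n-1$, it has infinitely many nontrivial solutions for almost every $z$.*

*Proof.* In the second case there are $Jm\le 2(Jn+k)-2$ real equations. By the constant rank theorem the solution set almost always has dimension at least 2, while the trivial solutions have dimension 1.

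Now assume (9), and consider $\Phi(u,v)=(u_jv_j)_j$ on $\mathcal Z^2$. The data of $z$ are equivalent to $\Phi(z,z^\dagger)$. A tuple $\lambda$ annihilates the image of $D\Phi(u,v)$ exactly when it balances both $u$ and $v$. Let $K(u,v)$ be the space of $w\in\mathcal Z$ balanced by all such $\lambda$. It contains $u$ and $v$.

Apply Lemma 2.3 with $\alpha=n+1$, $\beta=n$ and $c=k-n$. After rescaling the columns, we may assume that $a_j(0)=1$, that the values $b_j(0)$ are distinct, and that $a_j$ has degree $n$ and is coprime to $b_j$. Set $u=a/t$ and $v=b$. Both lie in $\mathcal Z$.

Suppose $\dot u_jv_j+u_j\dot v_j=0$ for all $j$, with $\dot u,\dot v\in\mathcal Z$. Pairing with $t^{n+1}q$ for $q\in P_c^J$ gives

$$\Big[t\dot u_l\,t^n\sum_jq_jb_j\Big]+\Big[\dot v_l\,t^n\sum_jq_ja_j\Big]=0\qquad\text{for every }l.$$

Since $\Psi_c$ is onto, (4) gives $t\dot u_l\in P_{n+1}$ and $\dot v_l\in P_n$. The equation $(t\dot u_l)b_l+a_l\dot v_l=0$ has degree less than $m$, so it holds as polynomials. Coprimality gives $(\dot u_l,\dot v_l)=\kappa_l(u_l,-v_l)$. Here $\kappa_l$ is the last background entry of $\dot u_l$, so it is independent of $l$. Thus $D\Phi(u,v)$ has a one-dimensional kernel. This is the least possible, because of the symmetry $(u,v)\mapsto(\kappa u,v/\kappa)$.

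Next let $w\in K(u,v)$. For $q\in\ker\Psi_c$, the tuple $t^{n+1}q$ balances $u$ and $v$, and hence $w$. Lemma 2.2 with $g=t$, together with Lemma 2.3(ii) and (iii), gives $tw=\kappa a+fb$ with $f\in P_2$. The constant term of $tw_j$ is independent of $j$, so $f(0)=0$. Hence $K(u,v)=\operatorname{span}(u,v)$.

Where $D\Phi$ has maximal rank, $\dim K$ is upper semicontinuous. So $K(u,v)=\operatorname{span}(u,v)$ for generic $(u,v)$. By Lemma 2.1, any other solution $(u',v')$ has both components in this span. Generically $u^2,uv,v^2$ are linearly independent, so $u'v'=uv$ is an identity of binary quadratic forms. Therefore $(u',v')$ is $(\kappa u,v/\kappa)$ or $(\kappa v,u/\kappa)$.

The pairs $(z,z^\dagger)$ constitute a real form of $\mathcal Z^2$, so almost all of them are generic. Parseval's identity gives $|\kappa|=1$. ∎

We now place $J$ real $n_1\times n_2$ pictures in the same window of an $m_1\times m_2$ field, where $m_i=n_i+k_i$. The other $B=m_1m_2-n_1n_2$ pixels form an unknown real background. We record the $m_1\times m_2$ power spectrum of each combined picture $Z_j$. The trivial solutions are $\pm Z$ and $\pm Z^*$, where $*$ is the cyclic point reflection about the centre of the window.

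**Theorem 3.2.** *Let $J\ge3$.*

*(i) Suppose that $2\le n_2\le(J-1)\lfloor n_1/2\rfloor$, that $k_2\ge1$, and that $(n_1,k_1)$ satisfies (9). Then there are only trivial solutions for almost every $Z$.*

*(ii) If $(J-2)B<J(n_1n_2-4)$, there are infinitely many solutions for almost every $Z$.*

*Proof.* Each spectrum has at most $(m_1m_2+4)/2$ entries up to symmetry. In (ii) there are therefore fewer equations than the $Jn_1n_2+B$ unknowns, and the constant rank theorem applies.

For (i), shift the window to the corner. Regard row $i$ of $Z_j$ as an element $Z_{j,i}$ of $R_2=\mathbb C[t]/(t^{m_2}-1)$. Evaluating all rows at an $m_2$th root of unity $\omega$ gives an instance of (2) with parameters $(n_1,k_1)$. As $Z$ varies, this linear evaluation reaches all real instances if $\omega=\pm1$. It reaches all complex instances otherwise, because $n_2\ge2$.

Condition (9) implies (3), and $n_1\ge2$. So for almost every $Z$, Theorems 2.1 and 3.1 apply at every $\omega$. At each $\omega$, a competing solution $Z'$ is then a unimodular multiple of $Z$ or of $Z^*$. Hence

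$$Z'=\mu Z+\mu'Z^*\qquad\text{with }\mu,\mu'\in R_2,\quad \mu\mu'=0.$$

Put $H_j=Z_j-Z_1$, and let $\rho$ be reversal on $P_{n_2}$. Since the $Z'_j$ share a background, $\mu f+\mu'f'\in P_{n_2}$ for each pair

$$(f,f')=(H_{j,i},\ \rho H_{j,n_1-1-i}),\qquad j\ge2,\quad 0\le i<n_1.$$

This set of pairs is invariant under the involution $(f,f')\mapsto(\rho f',\rho f)$, whose two eigenspaces have dimension $n_2$. The pairs with $i<\lfloor n_1/2\rfloor$ range independently over all real pairs, and there are at least $n_2$ of them. For almost every $Z$ their projections span both eigenspaces, so the full set spans $P_{n_2}^2$.

Consequently $\mu P_{n_2}\subset P_{n_2}$ and $\mu'P_{n_2}\subset P_{n_2}$. If $t^d$ occurs in $\mu$ or $\mu'$, the cyclic shift by $d$ preserves $\{0,\dots,n_2-1\}$. As $n_2<m_2$, this forces $d=0$. Thus $\mu$ and $\mu'$ are constants. One of them is zero, and the other is $\pm1$ because $Z'$ is real. ∎

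With $k_2=1$ and the least $k_1$ allowed by (9), we get $B=\frac J{J-2}n_1n_2+O(n_1+n_2)$, which matches (ii). For three generic $512\times512$ pictures, the size tested in [1], a $2048\times513$ field suffices. Its background exceeds the lower bound by less than $0.3\%$.

## 4 Conclusion

For generic real 1-D signals of length $n\ge2$ without oversampling, condition (3) says exactly when an unknown background and $J$ samples are determined up to sign and reflection. Three samples replace all prior knowledge of the background at the length used in [1]. More samples lower the required length to $n$, and no number of samples allows a shorter background.

Several questions remain. We have not treated oversampled data, and in 2-D our bounds do not match for a background of equal width in both directions. The results concern uniqueness only. An efficient algorithm at the threshold and quantitative bounds under noise are left open.
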